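# A short proof of Kullback–Leibler approximation by smooth mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Norets (2010) that conditional multivariate densities can be approximated in the Kullback–Leibler distance by finite normal mixtures with covariate dependent weights. The proof rests on one observation: over a cube whose side equals the standard deviation of the mixed normals, the ratio of the target density to the mixture has a bounded average, whatever the target is. No pointwise lower bound on the target is needed. The theorem therefore holds, for the same mixtures, under finite entropy and finite second moments alone, and these two conditions are also necessary. The argument also covers Norets's models with logit weights and with flexible means and variances.

## 1. Introduction

This paper revisits the basic approximation theorem for smooth mixtures of normal regressions, a class of models that belongs to the mixtures of experts of Jacobs et al. (1991). Approximation is measured by the Kullback–Leibler (KL) distance, which is the one required in consistency arguments for Bayesian and likelihood estimators.

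Let $F$ be a distribution on $Y\times X$, where $Y\subset R^d$ and $X\subset R^{d_x}$. Suppose that $y$ given $x$ has a Lebesgue density $f(y|x)$, which is set to zero outside $Y$. All the sets and functions that define $F$ and the models are Borel. For a model $\mathcal M$ with conditional density $p(y|x,\mathcal M)$, put
$$
d_{\mathrm{KL}}(F,\mathcal M)=\int\log\frac{f(y|x)}{p(y|x,\mathcal M)}\,F(dy,dx)\ \ge 0 .
$$
I write $\phi(y,\mu,\sigma)$ for the $N(\mu,\sigma^2I)$ density, $\|\cdot\|_1$ for the norm of $L^1(R^d)$, and $\log^+t=\max\{\log t,0\}$.

Jiang and Tanner (1999) obtained KL approximation results for targets in a one-parameter exponential family. Norets (2010) treated nonparametric targets. His main theorem, Proposition 2.1 there, concerns an explicit mixture, and his results for models used in practice follow from it or imitate its proof. The proof bounds the mixture from below by a local infimum of $f$. Conditions on such infima also appear in Ghosal, Ghosh and Ramamoorthi (1999), Wu and Ghosal (2008) and Norets and Pelenis (2012, 2014). Nguyen (2026) avoids them for continuous, strictly positive densities without covariates. For approximation of conditional densities in Lebesgue norms, see Nguyen et al. (2020).

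In Section 2, I replace the pointwise bound by a bound on average and obtain the main theorem under necessary and sufficient conditions. Two textbook facts are used beyond elementary integration theory:

- For $u\in L^1(R^d)$, $\|u*\phi(\cdot,0,\sigma)-u\|_1\to0$ as $\sigma\to0$ [Folland (1999), Theorem 8.14].
- A uniformly integrable sequence that tends to zero in probability tends to zero in mean (Vitali's theorem).

Sections 3–5 derive the convergence results for Norets's other models. Propositions 2.1, 4.1 and 5.1 below contain his propositions with the same numbers. Section 6 compares the proofs, and Section 7 concludes.

## 2. The infeasible model

Let $A_0^m,A_1^m,\ldots,A_m^m$ be a partition of $Y$. For $j\ge1$, suppose that $A_j^m$ lies within distance $\rho_m$ of a point $\mu_j^m$. Fix any $\sigma_0>0$. Norets's model $\mathcal M_0$, called infeasible because its weights involve $F$, is
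$$
p(y|x,\mathcal M_0)=\sum_{j=1}^mF(A_j^m|x)\,\phi(y,\mu_j^m,\sigma_m)+F(A_0^m|x)\,\phi(y,0,\sigma_0). \tag{2.1}
$$
The construction is required to satisfy
$$
\sigma_m\to0,\qquad \rho_m/\sigma_m\to0,\qquad F(A_0^m\times X)\to0. \tag{2.2}
$$

**Assumption 2.1.** $\int\log^+f(y|x)\,dF<\infty$ and $\int\|y\|^2\,dF<\infty$.

**Proposition 2.1.** *Under (2.2) and Assumption 2.1, $d_{\mathrm{KL}}(F,\mathcal M_0)\to0$ as $m\to\infty$.*

The proof is in the Appendix, and its idea is as follows. Model (2.1) is a small perturbation of a normal convolution of $f$, so it converges to $f$ in $L^1$. To pass to the KL distance, one must show that the model is rarely much smaller than $f$. Let $S$ be the part of a cube of side $\sigma_m$ that lies in $Y\setminus A_0^m$. The model spreads the mass $F(S|x)$ over the whole cube, so on $S$ it is at least $F(S|x)/(c_d\sigma_m^d)$, where $c_d$ depends only on $d$. Hence
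$$
\int_S\frac{f(y|x)}{p(y|x,\mathcal M_0)}\,dy\le c_d\sigma_m^d .
$$
The unknown mass $F(S|x)$ has canceled. A weighted sum of these inequalities over the cubes gives the uniform integrability needed for Vitali's theorem.

Let us check that Proposition 2.1 contains the original theorem. There, the $A_j^m$, $j\ge1$, are cubes with side $h_m$ and centers $\mu_j^m$, so one can take $\rho_m=\sqrt d\,h_m/2$. An auxiliary sequence $\delta_m$ satisfies
$$
\delta_m\to0,\qquad \sigma_m/\delta_m\to0,\qquad (\delta_m/\sigma_m)^{d-1}\,h_m/\sigma_m\to0,
$$
and each $y\in Y$ lies outside $A_0^m$ for all large $m$. These conditions imply (2.2). The original theorem also assumes finite second moments and
$$
\int\log\frac{f(y|x)}{\inf_{z\in C(r,y,x)}f(z|x)}\,dF<\infty, \tag{2.3}
$$
where $C(r,y,x)$ is a cube of fixed side $r>0$ that contains $y$. Since $f(\cdot|x)$ integrates to one, the infimum is at most $r^{-d}$. It is also at most $f(y|x)$. Thus
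$$
\log^+[r^df(y|x)]\le\log\frac{f(y|x)}{\inf_{z\in C(r,y,x)}f(z|x)}, \tag{2.4}
$$
and Assumption 2.1 follows. Norets's other hypotheses are not needed. They are continuity of $f$ in $y$, a restriction on how $C(r,y,x)$ meets $A_0^m$ and its complement, and a restriction on $\sigma_0$.

The next result shows that Assumption 2.1 cannot be weakened. It is not used in the proof of Proposition 2.1.

**Proposition 2.2.** *If $d_{\mathrm{KL}}(F,\mathcal M)<\infty$ for some finite mixture $p(y|x,\mathcal M)=\sum_j\alpha_j(x)\phi(y,\mu_j,\sigma_j)$, then Assumption 2.1 holds.*

**Example 2.1.** Let $f(\cdot|x)$ be uniform on $[0,x]$, where $x$ has support $[1,\infty)$ and $\int x^2\,dF<\infty$. Norets (2010, Example 2.4) gives this density as a case in which his assumptions fail. Since $f\le1$, Proposition 2.1 applies.

## 3. Logit with polynomial indices

Let $\mathcal M_1$ be obtained from (2.1) by replacing the weights with logit probabilities proportional to $\exp\{P_j^m(x)\}$, where the $P_j^m$ are polynomials. Norets assumes that $X$ is compact and that each $F(A_j^m|x)$ is positive and continuous. He then takes $P_j^m$ within $\varepsilon_m\to0$ of $\log F(A_j^m|x)$. Every weight changes by a factor between $e^{-2\varepsilon_m}$ and $e^{2\varepsilon_m}$, so the KL distance changes by at most $2\varepsilon_m$, and Proposition 2.1 gives $d_{\mathrm{KL}}(F,\mathcal M_1)\to0$. For the existence of an approximating model, these additional assumptions can be dropped.

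**Corollary 3.1.** *Under Assumption 2.1, for every $\varepsilon>0$ there is a finite normal mixture $\mathcal M$, with constant means and variances and with logit weights whose indices are polynomial in $x$, such that $d_{\mathrm{KL}}(F,\mathcal M)<\varepsilon$.*

## 4. Logit with linear indices

Given points $x_1,\ldots,x_N$ and $R>0$, consider, as in Norets (2010), the weights
$$
w_i(x)=\frac{\exp\{-R\|x-x_i\|^2\}}{\sum_l\exp\{-R\|x-x_l\|^2\}}. \tag{4.1}
$$
The term $\|x\|^2$ cancels, so these are logit probabilities with linear indices. If $\|x-x_l\|^2\le s$ for some $l$, then comparing each $w_i(x)$ with $w_l(x)\le1$ gives
$$
\sum_{i:\,\|x-x_i\|^2>2s}w_i(x)\le Ne^{-Rs}. \tag{4.2}
$$

Let $X=[0,1]^{d_x}$ be divided into $N(m)$ equal cubes with centers $x_i^m$ and squared diagonal $s_m$. Define $w_i^m$ by (4.1) with these centers and $R=R_m$, where
$$
s_m\to0,\qquad N(m)e^{-R_ms_m}\to0. \tag{4.3}
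$$
Since $N(m)=(d_x/s_m)^{d_x/2}$, this is Norets's condition on $R_m$. His model $\mathcal M_3$ is
$$
p(y|x,\mathcal M_3)=\sum_{i=1}^{N(m)}w_i^m(x)\,p(y|x_i^m,\mathcal M_0).
$$
It evaluates $f$ at prescribed covariate values, so some regularity in $x$ is required.

**Assumption 4.1.** For $F$-almost every $(y,x)$, the map $t\mapsto f(y|t)$ is continuous at $x$. For some $r>0$,
$$
\int\log\frac{f(y|x)}{\inf_{t\in X,\ \|t-x\|\le r}f(y|t)}\,dF<\infty .
$$

**Proposition 4.1.** *Under (2.2), (4.3) and Assumptions 2.1 and 4.1, $d_{\mathrm{KL}}(F,\mathcal M_3)\to0$.*

Norets assumes almost sure continuity in $(y,x)$ and takes the infimum of $f(z|t)$ over both $z\in C(r,y,x)$ and $\|t-x\|\le r$. Setting $z=y$ gives Assumption 4.1, and setting $t=x$ gives (2.3). If the points $x_i$ may be chosen freely, no regularity in $x$ is needed and $X$ may be unbounded.

**Corollary 4.1.** *Corollary 3.1 remains true when the logit indices are required to be linear in $x$.*

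## 5. Covariate dependent means and variances

In this section $d=1$ and the partition depends on $x$. For $j\ge1$, let $A_j^m(x)$ be an interval of length at most $h_m(x)$ that contains $\mu_j^m(x)$ and has conditional probability $\pi_m$, where $m\pi_m\to1$. Norets's model $\mathcal M_4$ has constant weights:
$$
p(y|x,\mathcal M_4)=\pi_m\sum_{j=1}^m\phi(y,\mu_j^m(x),\sigma_m(x))+(1-m\pi_m)\,\phi(y,0,\sigma_0(x)).
$$

**Assumption 5.1.** There is a function $r(x)>0$ such that:

1. $\sigma_m(x)\to0$ for each $x$, $\sup_xh_m(x)/\sigma_m(x)\to0$, and $\sup_x\sigma_m(x)/r(x)\le1$ for all large $m$.
2. $\int\log^+(f/g)\,dF<\infty$, where $g(y,x)=\min\{\phi(y,0,\sigma_0(x)),\,1/r(x)\}$.

**Proposition 5.1.** *Under Assumption 5.1, $d_{\mathrm{KL}}(F,\mathcal M_4)\to0$.*

Part 1 follows from conditions (5.2) and (5.4) in Norets (2010). He also assumes that (2.3) holds with $r=r(x)$ and that $\log[r(x)\phi(y,0,\sigma_0(x))]$ is integrable. These imply part 2, by (2.4) and
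$$
\log^+(f/g)\le\log^+[r(x)f(y|x)]+\bigl|\log[r(x)\phi(y,0,\sigma_0(x))]\bigr| .
$$

## 6. Comparison with Norets (2010) and Nguyen (2026)

The models $\mathcal M_0$, $\mathcal M_1$, $\mathcal M_3$ and $\mathcal M_4$ are due to Norets (2010), as is the view of (2.1) as an approximate convolution. His proof applies dominated convergence to $\log^+(f/p)$. It uses three scales $h_m\ll\sigma_m\ll\delta_m$, a lemma on the error of multivariate Riemann sums and a lemma on normal tails. The lemmas are applied once on shrinking cubes, to get a pointwise limit. They are applied again on cubes with a vertex at $y$, placed according to the boundary of $A_0^m$, to get a dominating function. The unequal cells of $\mathcal M_4$ require a third lemma. The present proof has no Riemann sum error estimate, tail estimate, third scale or boundary construction. It does not use the shape of the cells, so the same two inequalities serve all the models.

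Nguyen (2026) is the closest recent work. For densities without covariates, he organizes KL approximation around uniform integrability of $\log^+(f/p)$ (his Proposition 3.2). He proves that finite second moments are necessary (Theorem 3.4) and records a version of (2.4) (Lemma 4.17). Proposition 2.2 is a conditional form of his necessity result, with the entropy condition added. Using different mixtures, he shows that Assumption 2.1 suffices for continuous, strictly positive densities (Theorem 4.2). For densities with zeros he invokes Norets and Pelenis (2012), and he shows that his sufficient classes do not exhaust the approximable densities. When $X$ is a single point, Propositions 2.1 and 2.2 identify all of them.

Two other ideas have precedents. The cancellation of a cube's mass is the covering argument used to prove universal consistency of kernel regression [see, e.g., Györfi et al. (2002), Chapter 5]. Passing from a weaker distance to the KL distance through a moment bound on a density ratio is familiar from Wong and Shen (1995, Theorem 5). What I believe to be new is the use of the covering argument to supply such a bound for the mixtures above.

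## 7. Discussion

For finite normal mixtures with constant means and variances, finite entropy and finite second moments describe exactly which conditional densities can be approximated. The class is the same whether the weights are arbitrary, polynomial logit or linear logit. In particular, a target at finite KL distance from one such mixture can be approximated arbitrarily well.

Norets (2010) also gives error bounds and rates as corollaries under additional positivity and smoothness assumptions. Those refinements are not considered here.

## Appendix

**Proof of Proposition 2.1.** Write $\phi_0=\phi(\cdot,0,\sigma_0)$. For integrable $u$ vanishing outside $Y$, put
$$
T_mu(y)=\sum_{j=1}^m\phi(y,\mu_j^m,\sigma_m)\int_{A_j^m}u+\phi_0(y)\int_{A_0^m}u .
$$
The model density is $p_m(\cdot|x)=T_mf(\cdot|x)$. Take $m$ so large that $\rho_m\le\sigma_m\le\sigma_0$.

*Convergence in $L^1$.* Let $u$ be a probability density. One obtains $T_mu$ from the convolution $\int\phi(\cdot,z,\sigma_m)u(z)\,dz$ by replacing the kernel at each $z$ with the mixture component of the cell that contains $z$. For $z\in A_0^m$, this changes the kernel by at most $2$ in $L^1$. For other $z$ the change is at most $\rho_m/\sigma_m$, because the derivative of $\phi(\cdot,0,\sigma)$ along a unit vector has $L^1$ norm $\sqrt{2/\pi}/\sigma$. Therefore
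$$
\|T_mu-u\|_1\le\|u*\phi(\cdot,0,\sigma_m)-u\|_1+\frac{\rho_m}{\sigma_m}+2\int_{A_0^m}u. \tag{A.1}
$$
The first term on the right is at most $2$ and tends to zero. Taking $u=f(\cdot|x)$ and integrating over $x$ gives, by (2.2) and bounded convergence,
$$
\int\|p_m(\cdot|x)-f(\cdot|x)\|_1\,F(dx)\to0. \tag{A.2}
$$

*The bound on average.* Let $u\ge0$ be integrable, and read $0/0$ as $0$. Tile $R^d$ by the cubes $Q=\sigma_m(k+[0,1)^d)$, $k\in Z^d$, and let $S=Q\cap(Y\setminus A_0^m)$. If $y\in S$ and $A_j^m$ meets $S$, then $\|y-\mu_j^m\|\le(\sqrt d+1)\sigma_m$. Hence $T_mu\ge(c_d\sigma_m^d)^{-1}\int_Su$ on $S$, where $c_d=(2\pi)^{d/2}e^{(\sqrt d+1)^2/2}$. Also $T_mu\ge\phi_0\int_{A_0^m}u$ everywhere. It follows that
$$
\int_S\frac{u}{T_mu}\le c_d\sigma_m^d,\qquad \int_{A_0^m}\frac{\phi_0u}{T_mu}\le1 .
$$
Summing over the cubes gives, for any $0\le g\le\phi_0$,
$$
\int\frac{gu}{T_mu}\le1+c_d\sum_Q\sigma_m^d\sup_Qg. \tag{A.3}
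$$
If $d=1$ and $g$ is a nonincreasing function of $|y|$, then
$$
\sum_Q\sigma_m\sup_Qg\le2\sigma_m\sum_{k\ge0}g(k\sigma_m)\le2\sigma_mg(0)+\int g. \tag{A.4}
$$
For $g=\phi_0$ in dimension $d$, the sum in (A.3) factors into $d$ such sums. Each is at most $2$ because $\sigma_m\le\sigma_0$. Taking $u=f(\cdot|x)$ and integrating over $x$ gives
$$
\int\frac{\phi_0}{p_m}\,dF\le1+2^dc_d. \tag{A.5}
$$

By Assumption 2.1, $\log^+(f/\phi_0)$ is $F$-integrable. In view of (A.2) and (A.5), Lemma A.1 below applies with $g=\phi_0$. $\square$

**Proof of Proposition 2.2.** Let $p$ be the model density. For any conditional density $q$,
$$
\int\log^+(q/f)\,dF\le\int (q/f)\,dF\le1 .
$$
Taking $q=p$ shows that finiteness of the KL distance makes $\log^+(f/p)$ integrable. Since $p$ is bounded, $\log^+f$ is integrable. Next take $q=\phi(\cdot,0,s)$ with $s>\max_j\sigma_j$. There are $a,C>0$ such that $p(y|x)\le Ce^{-a\|y\|^2}q(y)$ for all $(y,x)$. Then
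$$
a\|y\|^2\le\log C+\log^+(q/f)+\log^+(f/p)
$$
almost surely, and the right-hand side is integrable. $\square$

**Proof of Corollaries 3.1 and 4.1.** Choose partitions satisfying (2.2), and fix $m$ with $d_{\mathrm{KL}}(F,\mathcal M_0)<\varepsilon$. Let $a(x)$ be the vector of weights of this model. Every mixture $p$ of its $m+1$ components satisfies $|\log p|\le C(1+\|y\|^2)$, with $C$ independent of the weights. By dominated convergence, the KL distance is therefore continuous under convergence of the weights in $F$-probability.

By Lusin's theorem, there are compact sets $K\subset X$, of probability arbitrarily close to one, such that the restriction of $a$ to $K$ is continuous. It thus suffices to approximate $a$ uniformly on such a $K$. After moving $a$ slightly toward the uniform probability vector, we may assume that every $a_j$ is positive.

For polynomial indices, approximate each $\log a_j$ uniformly on $K$ by the Weierstrass theorem. For linear indices, take a finite $\sqrt s$-net $x_1,\ldots,x_N$ in $K$. Use $N$ copies of component $j$, with indices $\log a_j(x_i)+R(2x_i'x-x_i'x_i)$. Their total weight is $\sum_iw_i(x)a_j(x_i)$. By (4.2) and uniform continuity, this is uniformly close to $a_j$ on $K$ if $s$ is chosen small and then $R$ large. $\square$

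**Proof of Proposition 4.1.** The model density is $p_m(\cdot|x)=T_mf_m(\cdot|x)$, where $f_m(y|x)=\sum_iw_i^m(x)f(y|x_i^m)$. By (4.2),
$$
f_m(y|x)\ge\bigl(1-N(m)e^{-R_ms_m}\bigr)\inf_{t\in X,\ \|t-x\|^2\le2s_m}f(y|t). \tag{A.6}
$$
Hence $\liminf f_m\ge f$ almost surely under $F$, and bounded convergence gives
$$
\int\|f_m(\cdot|x)-f(\cdot|x)\|_1\,F(dx)=2\int(1-f_m/f)^+\,dF\to0 .
$$
Since $T_m$ is a contraction in $L^1$, (A.2) for $\mathcal M_0$ implies (A.2) for $\mathcal M_3$.

Put $u=\min\{f,\inf_{m\ge m_0}f_m\}$. If $m_0$ is large, (A.6) gives $u(y|x)\ge\frac12\inf_{\|t-x\|\le r}f(y|t)$, so $\log(f/u)$ is integrable by Assumption 4.1. Let $g=\phi_0u/f$. Then $\log^+(f/g)\le\log^+(f/\phi_0)+\log(f/u)$ is integrable. For large $m$ we have $p_m\ge T_mu$, and (A.3) and (A.4) yield
$$
\int\frac g{p_m}\,dF\le\int\!\!\int\frac{\phi_0u}{T_mu}\,dy\,F(dx)\le1+2^dc_d .
$$
Lemma A.1 applies. $\square$

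**Proof of Proposition 5.1.** Inequalities (A.1), (A.3) and (A.4) require only $\rho_m\le\sigma_m$. For large $m$, apply them at each $x$, with the partition and standard deviations belonging to $x$ and with $\rho_m=h_m(x)$. Since $F(A_0^m(x)|x)=1-m\pi_m\to0$, (A.1) gives (A.2) for $\mathcal M_4$. The function $g$ of Assumption 5.1 is a nonincreasing function of $|y|$ and is bounded by $\phi(y,0,\sigma_0(x))$. For this $g$, the right-hand side of (A.4) is at most $2\sigma_m(x)/r(x)+1\le3$. Thus (A.3) gives $\int g/p(y|x,\mathcal M_4)\,dF\le1+3c_1$, and Lemma A.1 applies. $\square$

**Lemma A.1.** *Let $p_m$ be positive conditional densities satisfying (A.2). Suppose that for some $g(y,x)\ge0$,*
$$
\int\log^+(f/g)\,dF<\infty\qquad\text{and}\qquad\limsup_m\int (g/p_m)\,dF<\infty .
$$
*Then $\int\log(f/p_m)\,dF\to0$.*

**Proof.** By (A.2), $\int|p_m/f-1|\,dF\to0$, so $\log^+(f/p_m)\to0$ in $F$-probability. Since $\log^+t\le\sqrt t$,
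$$
\log^+(f/p_m)\le\log^+(f/g)+\sqrt{g/p_m}.
$$
The first term on the right is a fixed integrable function. The second is bounded in $L^2(F)$ for large $m$. The left-hand side is therefore uniformly integrable for large $m$, and Vitali's theorem gives
$$
0\le\int\log(f/p_m)\,dF\le\int\log^+(f/p_m)\,dF\to0.\qquad\square
$$
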